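# Order-preserving Minimax Estimation of a Covariance Matrix with Ordered Innovation Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

A $p\times p$ normal covariance matrix is estimated under the Stein loss from a Wishart matrix with $n\ge p$ degrees of freedom, and its innovation variances are known to be nonincreasing. The best triangular-equivariant estimator stays minimax under this restriction, but does not obey it. We ask whether any minimax estimator does. When $n-p$ exceeds an absolute constant, the answer is yes for $p\le\sqrt{24n}+5.42$ and no for $p\ge\sqrt{24n}+5.51$. The isotonized best equivariant estimator has been asserted to be minimax in all dimensions. We show that, as $n-p\to\infty$, it ceases to be minimax at $p=\sqrt{24n}+5.421\ldots+o(1)$. For all $n\ge p+2$, we determine the minimax risk among estimators obeying the restriction to within $2p/(n-p-1)$.

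*AMS subject classifications:* Primary 62C20; secondary 62F30, 62H12.

*Key words and phrases:* Cholesky decomposition, isotonic regression, minimax estimation, range-preserving estimator, restricted parameter space, Stein loss.

## 1 Introduction

One would like an estimator of a restricted parameter both to be minimax and to satisfy the restriction. In convex problems, projection typically reconciles the two aims (Marchand and Strawderman (2012)). Enforcing an order is also known to help with scale parameters. Isotonic regression improves the usual estimators of ordered normal variances (Oono and Shinozaki (2005)). Orthogonally equivariant covariance estimators which disturb the order of the sample eigenvalues are inadmissible under the Stein loss (Sheena and Takemura (1992)). This paper treats an order restriction for which the two aims can conflict.

Let $V\sim\mathcal W_p(n,\Sigma)$, with integers $n\ge p\ge2$, and let $R(\delta,\Sigma)$ be the risk under the Stein loss
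$$L(\delta,\Sigma)=\operatorname{tr}\Sigma^{-1}\delta-\log|\Sigma^{-1}\delta|-p .$$
Write $\Sigma=N\Lambda N^t$, where $N$ is unit lower triangular and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. The $\lambda_i$ are the innovation variances of Pourahmadi (1999). Tsukuma and Kubokawa (2012, Theorem 4.1) constructed a least favorable sequence of priors on
$$P=\{\Sigma:\lambda_1\ge\dots\ge\lambda_p\}.$$
It shows that the minimax risk on $P$ is the constant risk $R_0$ of the estimator $\delta^{BE}$ of James and Stein (1961). Other restrictions were treated by Marchand and Strawderman (2012), and a smooth least favorable sequence for the unrestricted problem was given by Maruyama and Strawderman (2021). These results do not constrain the values of the estimator.

Call $\delta$ *order-preserving* if $\delta\in P$ almost surely. Does an order-preserving minimax estimator exist? The set $P$ is convex neither in $\Sigma$ nor in $\Sigma^{-1}$, as the two matrices $\left(\begin{smallmatrix}1&\pm1\\ \pm1&2\end{smallmatrix}\right)$ show, so projection gives no answer. The closest earlier statement we know is Theorem 4.2 of Tsukuma and Kubokawa (2012), which asserts that an isotonized version $\delta^{IR}$ always dominates $\delta^{BE}$. That assertion is false. Inequality (4.5) in its proof evaluates a dual objective at a point which need not be feasible. (All references to that work concern the 2012 discussion paper.)

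We show that, for large $n-p$, the answer changes at the dimension $\sqrt{24n}$. Informally, the reason is as follows. The innovation variances of a good estimator aim at $\lambda_i(n-i+1)/(n+p-2i+1)$ rather than at $\lambda_i$. At $\Sigma=I_p$ these targets *increase*, by about $1/n$ per step. Flattening them costs about $p^3/(24n^2)$ in risk, while pooling saves about $p/n$.

Section 2 derives a lower bound valid for arbitrary estimators. Section 3 deduces that, for large $n-p$, no order-preserving estimator is minimax beyond $p=\sqrt{24n}+11/2+o(1)$, and measures the conflict in higher dimensions. Section 4 proves that, again for large $n-p$, the threshold for $\delta^{IR}$ lies only $0.078\ldots$ below this bound. It also gives a different estimator, not order-preserving in general, which dominates $\delta^{BE}$ for all $n\ge p$. Section 5 states what remains open, and two longer proofs are in the appendix.

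## 2 A General Lower Bound from Truncated Haar Priors

### 2.1 Notation

Put
$$k_i=n-i+1,\qquad q_i=p-i,\qquad m_i=k_i+q_i,\qquad c_i=\frac{m_i}{k_i}=2-\frac{n-p+1}{k_i},$$
so that $2>c_1>\dots>c_p=1$. Let $h(x)=x-\log(1+x)$ and $e(k)=\log k-E\log\chi^2_k$. Standard digamma bounds give $1/k<e(k)=1/k+O(k^{-2})$.

Let $V=TT^t$ be the Cholesky decomposition, and put $T_1=T\operatorname{diag}(t_{ii})^{-1}$ and $y_i=t_{ii}^2/m_i$. For positive functions $\phi_i$ of $y$, the estimator $\delta_\phi=T_1\operatorname{diag}(\phi_i)T_1^t$ has innovation variances $\phi_i$. The choice $\phi=y$ gives $\delta^{BE}$.

By the Bartlett decomposition, $T=N\Lambda^{1/2}A$, where $A$ has independent entries with $a_{ii}^2\sim\chi^2_{k_i}$ and $a_{ji}\sim\mathcal N(0,1)$ for $j>i$. Integrating out the normal entries, as in (4.3) of Tsukuma and Kubokawa (2012), gives
$$R(\delta_\phi,\Sigma)=E\sum_i\Big\{h\Big(\frac{\phi_i}{\lambda_i}-1\Big)+\frac{q_i\phi_i}{t_{ii}^2}\Big\},\qquad R_0=\sum_i\{\log c_i+e(k_i)\}.\tag{2.1}$$
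Put $\omega_i=c_i/\lambda_i$, $z_i=\omega_iy_i-1=a_{ii}^2/k_i-1$ and $g_i=\phi_i/y_i-1$. Then
$$R(\delta_\phi,\Sigma)-R_0=E\sum_i\{h(g_i)+g_iz_i/c_i\}.\tag{2.2}$$

For an interval $B\subset\{1,\dots,p\}$ with $b$ elements, let $\bar c_B$ be the mean of the $c_i$ over $B$, and define
$$J_B=b\log\bar c_B-\sum_{B}\log c_i=\sum_B h(c_i/\bar c_B-1).$$
We drop the subscript when $b=p$. Finally, let $R_{\rm ord}$ be the infimum of $\sup_{\Sigma\in P}R(\delta,\Sigma)$ over all order-preserving estimators, equivariant or not.

### 2.2 The bound

Fix $B=\{p-b+1,\dots,p\}$ with $2\le b\le p$. Put $K=\sum_Bk_i$ and
$$U_i=\frac{a_{ii}^2/k_i}{\sum_Ba_{jj}^2/K},\qquad \theta_i=\frac{c_i-1}{\bar c_B}\in[0,1)\qquad(i\in B).$$
Then $k_iU_i/K$ has the beta distribution with parameters $k_i/2$ and $(K-k_i)/2$, and $EU_i=1$. Define
$$\Psi_0=\sum_B\log\{1+(c_i-1)/U_i\},\qquad \Psi_1=b\log\bar c_B+\sum_B\log(1-\theta_i+\theta_i/U_i).$$

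**Theorem 2.1** *For every estimator $\delta$ and every $\tau\ge0$,*
$$\sup_{\Sigma\in P}\{R(\delta,\Sigma)+\tau\Pr{}_\Sigma(\delta\notin P)\}\ge\sum_{i\notin B}\{\log c_i+e(k_i)\}+b\,e(K)+E\min(\Psi_1,\Psi_0+\tau).$$

**Proof.** We begin with the averaging argument of Girshick and Savage (1951) and Kiefer (1957). Let $\mathcal G$ be the group of lower triangular matrices whose diagonal entries are positive, and equal on $B$. Let $\nu$ be its right Haar measure. Let $P_B\supset P$ be the set of positive definite matrices whose innovation variances are nonincreasing on $B$. It is closed in the positive definite cone and invariant under congruence by $\mathcal G$.

Write $A=MD$, where $D$ is diagonal, with $d_{ii}^2=k_iU_i/K$ on $B$ and $d_{ii}=1$ elsewhere. Then $M\in\mathcal G$. If $\Sigma=\Gamma\Gamma^t$ with $\Gamma\in\mathcal G$, then $T=\Gamma MD$.

Fix a compact set $\mathcal C\subset\mathcal G$ and $\epsilon>0$. The group $\mathcal G$ is solvable, hence amenable, so there is a compact $\mathcal F$ with $0<\nu(\mathcal F\mathcal C^{-1})\le(1+\epsilon)\nu(\mathcal F)$ (see Bondar and Milnes (1981)). Left translation multiplies both measures by the same constant. Translating by a suitable diagonal matrix, we may thus assume that $\Gamma\Gamma^t\in P$ for all $\Gamma\in\mathcal F\mathcal C^{-1}$.

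Average the expression inside the supremum over $\Gamma\in\mathcal F\mathcal C^{-1}$. Substitute $\Gamma'=\Gamma M$, and keep only the part where $\Gamma'\in\mathcal F$ and $M\in\mathcal C$. The loss equals $L(MWM^t,I_p)$, where $W=\Gamma'^{-1}\delta(\Gamma'D)\Gamma'^{-t}$ depends only on $\Gamma'$ and $D$. Letting $\epsilon\to0$, we see that the supremum is at least
$$E\inf_W E\big[I(M\in\mathcal C)\{L(MWM^t,I_p)+\tau I(W\notin P_B)\}\mid D\big].$$
As $\mathcal C\uparrow\mathcal G$, these functions of $W$ increase. They are lower semicontinuous and eventually have compact sublevel sets. Their infima therefore increase to the infimum of the limit, and we may delete $I(M\in\mathcal C)$.

The matrix $E[M^tM\mid D]$ is diagonal. Its entries are $w_i=m_i$ off $B$ and $w_i=K\{1+(c_i-1)/U_i\}$ on $B$. Also,
$$E[\log|M^tM|\mid D]=\sum_{i\notin B}E\log\chi^2_{k_i}+bE\log\chi^2_K .$$
If $W$ has innovation variances $\phi_i$, then $W_{ii}\ge\phi_i$. Hence
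$$E[L(MWM^t,I_p)\mid D]\ge\sum_i(w_i\phi_i-\log\phi_i-1)-E[\log|M^tM|\mid D].$$
The inequality $w\phi-\log\phi-1\ge\log w$ now gives the bound with $\Psi_0$, for every $W$.

If $W\in P_B$, then $\sum_B(c_i-\bar c_B)\phi_i\ge0$, because both sequences are nonincreasing. In that case we may first replace $w_i$ on $B$ by
$$w_i-K(c_i-\bar c_B)=K\bar c_B(1-\theta_i+\theta_i/U_i)>0,$$
which gives the bound with $\Psi_1$. ∎

By concavity, $\log(1-\theta+\theta/U_i)\ge-\theta\log U_i$ for $0\le\theta\le1$, and $E\log U_i\le0$. Letting $\tau\to\infty$ thus gives the following.

**Corollary 2.1** *For $B=\{p-b+1,\dots,p\}$ with $2\le b\le p$,*
$$R_{\rm ord}-R_0\ge J_B-\sum_Be(k_i)+b\,e(K)+\sum_BE\log(1-\theta_i+\theta_i/U_i)\ge J_B-\sum_Be(k_i).\tag{2.3}$$

These bounds are the same as those for the whole index set in the problem with $(n-p+b,\,b)$ in place of $(n,p)$.

## 3 Nonexistence of Order-preserving Minimax Estimators

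### 3.1 The critical dimension

**Theorem 3.1** *For every $\varepsilon>0$ there is a constant $r_0$ with the following property. If $n-p\ge r_0$ and*
$$p\ge\sqrt{24n}+11/2+\varepsilon,$$
*then $R_{\rm ord}>R_0$. In particular, no order-preserving estimator is minimax.*

**Proof.** Let $b$ be the least positive integer such that $x=b-\sqrt{24(n-p+b)}$ is at least $11/2+\varepsilon$. Then $b\le p$ and $x<13/2+\varepsilon$. By the remark after Corollary 2.1, it suffices to evaluate the first bound in (2.3) when $b=p=\sqrt{24n}+x$, with $x$ bounded and $n\to\infty$.

In this case $np\,e(K)\to1$, $\max\theta_i\to0$ and $\sum\theta_i\to12$. The beta distribution gives
$$E(1/U_i)=\frac{k_i(K-2)}{K(k_i-2)}=1+\frac{2+o(1)}n,\qquad E(1/U_i-1)^2=O(1/n).$$
Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, it follows that
$$n\sum E\log(1-\theta_i+\theta_i/U_i)\ge24+o(1).$$
Together with Lemma 3.1 below, this gives
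$$n(R_{\rm ord}-R_0)\ge(2x-36)+1+24+o(1)\ge2\varepsilon+o(1).\qquad∎$$

The remaining expansion is stated in a form that also serves Section 4.

**Lemma 3.1** *Let $n\to\infty$ and $p=\sqrt{24n}+O(\log n)$. If the interval $B$ has $b=\sqrt{24n}+x$ elements, with $x=O(\log n)$, then*
$$n\Big\{J_B-\sum_Be(k_i)\Big\}=2x-36+o(1).$$

**Proof.** We have $\log c_i=f(i)$, where $f(t)=\log\{(n+p+1-2t)/(n+1-t)\}$ and $f^{(j)}=O(n^{-j})$ on $[1,p]$. At the midpoint $t_0=p/2+O(\log n)$ of $B$,
$$f'(t_0)=-n^{-1}\{1-p/(2n)+O(n^{-1}\log n)\}.$$
Let $\xi_i$ be $f(i)$ minus its mean over $B$, so that $J_B=b\log(b^{-1}\sum e^{\xi_i})$. By Taylor's theorem, $\xi_i$ is the sum of $f'(t_0)(i-t_0)$, an even function of $i-t_0$ of size $O(b^2/n^2)$, and a remainder $O(b^3/n^3)$.

By symmetry, the mean of $\xi_i^2$ is $f'(t_0)^2(b^2-1)/12+O(b^4/n^4)$, and the mean of $\xi_i^3$ is $O(b^4/n^4)$. Therefore
$$nJ_B=\frac{b^3}{24n}\Big(1-\frac pn\Big)+o(1)=b+2x-24+o(1).$$
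On the other hand, $n\sum_Be(k_i)=b+\sum_B(i-1)/n+o(1)=b+12+o(1)$. ∎

### 3.2 The price of preserving the order

Let $\Pi$ denote Euclidean projection onto the cone of nonincreasing vectors, in any dimension. We use the following standard facts (Robertson, Wright and Dykstra (1988, Chapter 1)).

**(F1)** The partial sums of $x-\Pi x$ are nonpositive and vanish at the end of each level set of $\Pi x$. Thus $\Pi x$ is the mean of $x$ on each level set. The first entry of $x$ there is at most this mean, and the last is at least this mean.

**(F2)** The map $\Pi$ is 1-Lipschitz, $\langle x,\Pi x\rangle=|\Pi x|^2$, and $\langle x-\Pi x,u\rangle\le0$ for nonincreasing $u$.

**(F3)** Replacing $x$ on an interval by its projection on that interval leaves $\Pi x$ unchanged.

**(F4)** The projection onto nonnegative nonincreasing vectors is $(\Pi x)_+$.

The leading term of $R_0$ in (2.1) involves the geometric mean of the $c_i$. For $R_{\rm ord}$, the arithmetic mean takes its place.

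**Theorem 3.2** *For all $n\ge p+2$,*
$$p\log\Big(\frac1p\sum_{i=1}^p\frac{n+p-2i+1}{n-i+1}\Big)\le R_{\rm ord}\le p\log\Big(\frac1p\sum_{i=1}^p\frac{n+p-2i+1}{n-i-1}\Big).$$
*The two bounds differ by at most $2p/(n-p-1)$.*

**Proof.** The lower bound is (2.3) with $b=p$.

For the upper bound, define $\phi$ coordinatewise by $1/\phi=-\Pi(-1/y)$. This pools the $y_i$ by harmonic means, and $\delta_\phi$ is order-preserving. On a level set $I$ containing $i$,
$$1+g_i=|I|\,y_i^{-1}\Big/\sum_{j\in I}y_j^{-1}.$$
Thus the continuous function $g_i$ is bounded and nonincreasing in $y_i$, so $E[g_iz_i]\le0$.

For any positive nonincreasing $\psi$, convexity and (F1) give
$$\sum\{h(\psi_i/y_i-1)-h(g_i)\}\ge\sum(1/y_i-1/\phi_i)(\psi_i-\phi_i)\ge0.$$
Take $\psi=t\lambda$ with $t>0$. By (2.2),
$$R(\delta_\phi,\Sigma)\le R_0+E\sum h(t\lambda_i/y_i-1)=t\sum\frac{m_i}{k_i-2}-p\log t-p.$$
Minimizing over $t$ gives the upper bound. The last assertion follows from $k_i/(k_i-2)\le1+2/(n-p-1)$. ∎

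For example, at $(n,p)=(1000,200)$ the lower bound is about $20.30$, whereas $R_0\approx20.25$. If $p/n\to\kappa\in(0,1)$, Riemann sums give
$$\frac{R_{\rm ord}}p\to\log\Big\{2+\frac{1-\kappa}{\kappa}\log(1-\kappa)\Big\},\qquad \frac{R_0}p\to\frac{(1+\kappa)\log(1+\kappa)+(1-\kappa)\log(1-\kappa)}{2\kappa}.$$
The first limit is strictly larger by Jensen's inequality, so the price is of order $p$. In this regime, every minimax estimator violates the restriction with probability tending to one at suitable points of $P$, as the next theorem shows.

**Theorem 3.3** *For every $\kappa\in(0,1)$ there is a constant $C$ such that, if $p\le\kappa n$, every estimator $\delta$ which is minimax on $P$ satisfies*
$$\inf_{\Sigma\in P}\Pr{}_\Sigma(\delta\in P)\le Cn/p^2 .$$

**Proof.** Apply Theorem 2.1 with $b=p$ and $\tau=J$. Put $\theta_i'=(c_i-1)/c_i$. Concavity gives
$$\Psi_1\ge p\log\bar c-\sum\theta_i\log U_i,\qquad \Psi_0+J\ge p\log\bar c-\sum\theta_i'\log U_i .$$
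Hence $E\min(\Psi_1,\Psi_0+J)\ge p\log\bar c-E|\sum(\theta_i-\theta_i')\log U_i|$.

Here $|\theta_i-\theta_i'|\le(p/n)^2$. The variables $\log(a_{ii}^2/k_i)$ are independent, with means and variances $O(1/n)$, and $\log(\sum a_{jj}^2/K)$ has second moment $O(1/(np))$. The last expectation is therefore $O((p/n)^{5/2})$.

Since $\sup_PR(\delta,\Sigma)=R_0$, we obtain $J\sup_P\Pr_\Sigma(\delta\notin P)\ge J-O(p/n)$. Finally, $c_i-c_{i+1}\ge(1-\kappa)/n$, so $J$ is at least a constant multiple of $p^3/n^2$. ∎

## 4 Estimation by Isotonic Regression

### 4.1 The exact range of domination

The estimator of Tsukuma and Kubokawa (2012) is $\delta^{IR}=\delta_\phi$ with $\phi=\Pi y$. Let $G_1,G_2,\dots$ be independent standard normal variables with running means $\bar G_j$, and define
$$\gamma=\sum_{j=1}^\infty E\big[(\bar G_j^2-3)\,I(\bar G_j>\sqrt3)\big]=0.0783\ldots .$$

**Theorem 4.1** *For every $\varepsilon>0$ there is a constant $r_0$ such that the following hold whenever $n-p\ge r_0$.*

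*(i) If $p\le\sqrt{24n}+11/2-\gamma-\varepsilon$, then $R(\delta^{IR},\Sigma)<R_0$ for every $\Sigma\in P$. Thus $\delta^{IR}$ is order-preserving and minimax.*

*(ii) If $p\ge\sqrt{24n}+11/2-\gamma+\varepsilon$, then $\delta^{IR}$ is not minimax.*

By Theorem 3.1, we may assume that $2\le p\le\sqrt{24n}+7$. In this subsection and in the appendix, $n\to\infty$, and all error terms are uniform in $p$, in $\Sigma\in P$ and in the blocks defined below.

We first compare $\phi_i$ and $y_i$ as estimators of the nonrandom targets $1/\omega_i$. Put $\Delta=R(\delta^{IR},\Sigma)-R_0$ and
$$X=E\sum\omega_i(\phi_i-y_i),\qquad \Delta^*=E\sum\{h(\omega_i\phi_i-1)-h(z_i)\}=X-E\sum\log(\phi_i/y_i).\tag{4.1}$$
Let $\bar\omega=-\Pi(-\omega)$, and call its level sets *blocks*. Let $\phi^0$ be obtained by applying $\Pi$ to $y$ separately in each block. Define $X_B$ and $\Delta_B^*$ by (4.1), with $\phi^0$ in place of $\phi$ and with sums over the block $B$. Both vanish when $B$ is a singleton.

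The following lemma is an analogue of the block decompositions used for least squares by Bellec (2018) and Fang and Guntuboyina (2019).

**Lemma 4.1** *We have $X\le\sum_BX_B$ and $\Delta^*\le\sum_B\Delta^*_B$.*

**Proof.** By (F3), $\phi=\Pi\phi^0$. Hence $\sum\log\phi_i\ge\sum\log\phi^0_i$, and it suffices to show that $\langle\omega,\phi-\phi^0\rangle\le0$. With $\Omega_j=\sum_{i\le j}(\omega_i-\bar\omega_i)\ge0$,
$$\langle\omega,\phi-\phi^0\rangle=\langle\bar\omega,\phi-\phi^0\rangle+\sum_{j<p}\Omega_j\{(\phi_j-\phi_{j+1})-(\phi_j^0-\phi^0_{j+1})\}.$$
The first term is nonpositive by (F2). If $\Omega_j>0$, then $j$ and $j+1$ lie in one block, so $\phi_j^0\ge\phi_{j+1}^0$. The expression in braces is then nonpositive if $\phi_j=\phi_{j+1}$. It is also nonpositive if $\phi_j>\phi_{j+1}$, since (F1) gives $\phi_j\le\phi_j^0$ and $\phi_{j+1}\ge\phi^0_{j+1}$. ∎

The next two lemmas are proved in the appendix. Let $H_b=\sum_{j\le b}1/j$, and call a block *long* if its size $b$ exceeds $\sqrt{24n}-\log n$.

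**Lemma 4.2** *(a) For every block of size $b\ge2$, we have $nX_B=O(b)$ and*
$$n\Delta_B^*\le\frac{b^3}{24n}-b+H_b+O(bn^{-1/2})+o(1).$$
*(b) For a long block of size $b=\sqrt{24n}+x$,*
$$n\Delta^*_B\le2x-35+2\gamma+o(1),$$
*with equality if the $\lambda_i$ are constant on $B$.*

The difference $\Delta$ tends to zero as the $\lambda_i$ separate, so an expansion alone cannot establish domination. For this reason, part (a) below has no additive error.

**Lemma 4.3** *(a) For large $n$, $\ \Delta\le(1-12p/n)\Delta^*+10(p/n)X$.*

*(b) We have $n\Delta\le n\Delta^*+24+o(1)$, with equality if $\Sigma=I_p$ and $p=\sqrt{24n}+O(1)$.*

**Proof of Theorem 4.1.** We claim that, for large $n$, every block with $2\le b\le\sqrt{24n}-\log n$ satisfies
$$\Delta_B^*<0\quad\text{and}\quad(1-12p/n)\Delta_B^*+10(p/n)X_B<0.\tag{4.2}$$
By Lemma 4.2(a), it is enough to check that
$$b\{1-b^2/(24n)\}>H_b+O(bn^{-1/2})+o(1).$$
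For $b\le n^{1/4}$, this follows from $H_b\le3b/4$. On the remaining range, the left side is concave in $b$ and hence at least $\{2-o(1)\}\log n$, while the right side is at most $\frac12\log n+O(1)$. This proves (4.2).

For (i), fix $\Sigma\in P$. If all blocks are singletons, then $X\le0$ by Lemma 4.1. Moreover $\Delta^*<0$ by (4.1), because $\Pr(\phi\ne y)>0$. So Lemma 4.3(a) gives $\Delta<0$.

If some block is not a singleton but none is long, then $\Delta<0$ by (4.2) and Lemmas 4.1 and 4.3(a).

If there is a long block, it is unique, and all other blocks have $\Delta_B^*\le0$. Lemmas 4.1, 4.2(b) and 4.3(b) give
$$n\Delta\le2(p-\sqrt{24n})-11+2\gamma+o(1),\tag{4.3}$$
which is at most $-2\varepsilon+o(1)$.

For (ii), take $\Sigma=I_p$. Then $\omega=c$ is decreasing, so there is a single block, and it is long. Equality holds in (4.3), and hence $n\Delta\ge2\varepsilon+o(1)$. ∎

The failure of $\delta^{IR}$ is not confined to large dimensions. If $n=p\ge2$, then $t_{p-1,p-1}^2/\lambda_{p-1}\sim\chi_2^2$, and $\phi_{p-1}\ge\phi_p\ge y_p/p$. Since $E[1/\chi_2^2]=\infty$, formula (2.1) shows that $\delta^{IR}$ has infinite risk at every $\Sigma$.

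### 4.2 An improvement valid in every dimension

If the estimator need not lie in $P$, the restriction can always be exploited. One should project onto a cone shifted by the terms $q_i/t_{ii}^2$ in (2.1). Let $\hat w$ be the unique maximizer of $\sum(\log w_i-y_iw_i)$ over the convex set
$$\big\{w:\ w_i=\xi_i+q_i/t_{ii}^2,\ \ 0\le\xi_1\le\dots\le\xi_p\big\}.$$

**Proposition 4.1** *For all $n\ge p\ge2$, the estimator $\delta_\phi$ with $\phi_i=1/\hat w_i$ satisfies $R(\delta_\phi,\Sigma)<R_0$ for every $\Sigma\in P$.*

**Proof.** The vector $w_i=1/\lambda_i+q_i/t_{ii}^2$ is feasible, so the first-order condition gives $\sum(\phi_i-y_i)(w_i-1/\phi_i)\le0$. By (2.1),
$$R(\delta_\phi,\Sigma)-R_0=E\sum\{(\phi_i-y_i)w_i-\log(\phi_i/y_i)\}\le-E\sum h(y_i/\phi_i-1).$$
We have $\phi\neq y$ whenever the sequence $k_i/t_{ii}^2$ fails to be nondecreasing, and this has positive probability. ∎

## 5 Concluding Remarks

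For ordered innovation variances, a restriction which leaves the minimax risk unchanged when imposed on the parameter can raise it when imposed on the estimator as well. For large $n-p$, Theorems 3.1 and 4.1 locate the onset of this effect between $\sqrt{24n}+11/2-\gamma$ and $\sqrt{24n}+11/2$, up to $o(1)$.

Two cases are left open. The first is the interval just described, which has length below $0.08$ and so contains at most one value of $p$. The second is that of bounded $n-p$, where we have not decided whether an order-preserving minimax estimator exists. We have not computed the constants $r_0$, although (2.3) gives a sufficient condition for nonexistence that can be checked for any given $(n,p)$. All results concern the Wishart model and the Stein loss.

## References

[1] Bellec, P.C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression, *Ann. Statist.*, **46**, 745–780.

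[2] Bondar, J.V. and Milnes, P. (1981). Amenability: A survey for statistical applications of Hunt-Stein and related conditions on groups, *Z. Wahrsch. verw. Gebiete*, **57**, 103–128.

[3] Fang, B. and Guntuboyina, A. (2019). On the risk of convex-constrained least squares estimators under misspecification, *Bernoulli*, **25**; arXiv:1706.04276.

[4] Girshick, M.A. and Savage, L.J. (1951). Bayes and minimax estimates for quadratic loss functions, *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 53–73.

[5] James, W. and Stein, C. (1961). Estimation with quadratic loss, *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, **1**, 361–379.

[6] Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes, *Ann. Math. Statist.*, **28**, 573–601.

[7] Marchand, É. and Strawderman, W.E. (2012). A unified minimax result for restricted parameter spaces, *Bernoulli*, **18**, 635–643.

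[8] Maruyama, Y. and Strawderman, W.E. (2021). A Gaussian sequence approach for proving minimaxity: A review, *J. Statist. Plann. Inference*, **211**; arXiv:1810.02088.

[9] Oono, Y. and Shinozaki, N. (2005). On the improved estimation of error variance and order restricted normal variances, *RIMS Kôkyûroku*, **1439**.

[10] Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: Unconstrained parameterisation, *Biometrika*, **86**, 677–690.

[11] Robertson, T., Wright, F.T. and Dykstra, R.L. (1988). *Order Restricted Statistical Inference*, Wiley, New York.

[12] Sheena, Y. and Takemura, A. (1992). Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss, *J. Multivariate Anal.*, **41**, 117–131.

[13] Soloff, J.A., Guntuboyina, A. and Pitman, J. (2019). Distribution-free properties of isotonic regression, *Electron. J. Statist.*, **13**; arXiv:1812.04249.

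[14] Tsukuma, H. and Kubokawa, T. (2012). Minimaxity in estimation of restricted and non-restricted scale parameter matrices, Discussion Paper CIRJE-F-858, University of Tokyo.

## A Appendix

### A.1 A Gaussian inequality for the ends of a block

Soloff, Guntuboyina and Pitman (2019, Theorem 2.2) proved that, for an exchangeable vector, the $j$th smallest coordinate of its isotonic regression is distributed as its $j$th smallest running mean. Hence, for $G=(G_1,\dots,G_\ell)$ and any measurable $f\ge0$,
$$\sum_{j\le\ell}Ef((\Pi G)_j)=\sum_{j\le\ell}Ef(\bar G_j).\tag{A.1}$$
In particular, $E|\Pi G|^2=H_\ell$.

Below, scalars are identified with constant vectors. For $\alpha\in[0,\sqrt3]^\ell$, put
$$d(\alpha)=\{\Pi(G-\sqrt3+\alpha)\}_+,\qquad \Phi_\ell(\alpha)=E\big[|d(\alpha)|^2+2\langle\sqrt3-\alpha,d(\alpha)\rangle\big].$$

**Lemma A.1** *We have $\Phi_\ell(0)\uparrow\gamma$ as $\ell\to\infty$, and $\Phi_\ell(\alpha)\le\Phi_\ell(0)+1.6\sum\alpha_i$.*

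**Proof.** The first assertion is (A.1) with $f(u)=(u^2-3)I(u>\sqrt3)$.

For the second, note that $d_t=d(t\alpha)$ is continuous and piecewise linear in $t\in[0,1]$. Its derivative is $\mathcal P\alpha$, where the orthogonal projection $\mathcal P$ averages over each positive level set of $d_t$ and annihilates the other coordinates. Since $\mathcal Pd_t=d_t$,
$$\frac{\mathrm d}{\mathrm dt}\big\{|d_t|^2+2\langle\sqrt3-t\alpha,d_t\rangle\big\}=2\langle\sqrt3-t\alpha,\mathcal P\alpha\rangle\le2\sqrt3\,I(d_t\ne0)\sum\alpha_i .$$
If $d_t\ne0$, then $\max_j\bar G_j>\sqrt3(1-t)$. Embed the partial sums of $G$ in Brownian motion. Time inversion and the reflection principle give $\Pr(\max_j\bar G_j>u)\le2\Pr(G_1>u)$ for $u>0$. Integrating in $t$, we obtain
$$\Phi_\ell(\alpha)-\Phi_\ell(0)\le2\sqrt{2/\pi}\sum\alpha_i\le1.6\sum\alpha_i.\qquad∎$$

### A.2 Proof of Lemma 4.2

**Step 1: normalization.** Number the elements of $B$ as $1,\dots,b$, and write $\bar\omega$ for its constant value on $B$. Put
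$$\rho_i=\omega_i/\bar\omega-1,\qquad \rho_i^0=c_i/\bar c_B-1,\qquad v_i=(1+\rho_i)/(1+\rho_i^0).$$
Both $\rho$ and $\rho^0$ sum to zero and have nonnegative partial sums. The sequence $v$ is nondecreasing because $\Sigma\in P$. Moreover,
$$\rho_i^0-\rho^0_{i+1}=n^{-1}\{1+O(n^{-1/2})\}.\tag{A.2}$$
Since $\rho_1\ge0\ge\rho_b$, we have $(1+\rho_1^0)^{-1}\le v_i\le(1+\rho_b^0)^{-1}$. Hence $\rho_i^0$, $v_i-1$ and $\rho_i$ are all $O(n^{-1/2})$.

Let $\sigma=\sqrt{2/n}$ and define
$$r=\frac\rho\sigma,\qquad r^0=\frac{\rho^0}\sigma,\qquad \mu=\frac{1-v}\sigma,\qquad Y_i=\frac{z_i+\rho_i^2}{\sigma(1+\rho_i)},\qquad F=\Pi(Y-r).$$
The entries of $r$, $r^0$ and $\mu$ are bounded, $\mu$ is nonincreasing, and
$$r_i=r_i^0-(1+\rho_i^0)\mu_i,\qquad \bar\omega y=1+\sigma(Y-r),\qquad \bar\omega\phi^0=1+\sigma F.\tag{A.3}$$

On a suitable probability space there is a standard normal vector $G$ with
$$E|Y-G|^2=O(b/n)=O(n^{-1/2}).\tag{A.4}$$
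To see this, let $W_t$ be a $k$-dimensional Brownian motion, and write $|W_1|^2-k=2\int_0^1|W_t|\,\mathrm d\beta_t$, where $\beta$ is a scalar Brownian motion. The variable $2\int_0^1\sqrt{kt}\,\mathrm d\beta_t$ is $\mathcal N(0,2k)$. The mean square difference between the two is $2E(\chi_k-\sqrt k)^2\le4$. Applying this independently to each $z_i$ gives (A.4).

Let $\mathcal E$ be the event that $\max|G_i|\le\log n$ and that $|\sum_{i\in I}Y_i|\le|I|^{1/2}\log n$ for all subintervals $I$. By Bernstein's inequality, $\Pr(\mathcal E^c)$ decays faster than any power of $n$.

**Step 2: a formula for $\Delta_B^*$.** Put $Q=|F|^2+2\langle r,F\rangle$ and $S=n\sum\log v_i$. Summation by parts gives $\langle r,F\rangle\ge0$. By (F2), as in Bellec (2018, Proposition 2.1),
$$|F|^2\le Q=2\langle Y,F\rangle-|F|^2\le|\Pi Y|^2.$$
With (A.1) and (A.4), this gives
$$E|F|^2\le EQ\le H_b+o(1).\tag{A.5}$$

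By (A.3),
$$h(\omega_i\phi_i^0-1)=h(\rho_i)+h(\sigma F_i)+\sigma^2r_iF_i .$$
Here $\sum h(\rho_i)=J_B-S/n$, and $Eh(z_i)=e(k_i)$. On $\mathcal E$, we have $nh(\sigma F_i)=F_i^2\{1+O(n^{-1/2}\log n)\}$. The contribution of $\mathcal E^c$ is negligible by the Cauchy–Schwarz inequality, because $\sum h(\sigma F_i)\le\sum h(\bar\omega y_i-1)$ by convexity, and the latter sum has a polynomially bounded second moment. Therefore
$$n\Delta_B^*=n\Big\{J_B-\sum_Be(k_i)\Big\}-S+EQ+o(1).\tag{A.6}$$

Next, $\log v\ge0.49(v-1)+0.51(1-1/v)$ for $v$ near 1. From $\sum\rho_i=\sum\rho_i^0=0$ we get
$$\sum(v_i-1)=\sigma^2\langle r^0,\mu\rangle,\qquad \sum(1-1/v_i)=\sum\rho_i/v_i .$$
Both sums are nonnegative, by summation by parts. Hence
$$S\ge0.98\langle r^0,\mu\rangle\ge0.\tag{A.7}$$

By (A.2), $nJ_B\le b^3/(24n)+O(bn^{-1/2})$. Also $n\sum_Be(k_i)\ge b$. So (A.5)–(A.7) give the bound on $\Delta_B^*$ in part (a). The other bound follows from
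$$n|X_B|=2\,|E\langle r,F-(Y-r)\rangle|\le2|r|\,E|Y-r|=O(b).$$

**Step 3: the parameter in a long block.** By (A.6) and Lemma 3.1, part (b) amounts to
$$EQ\le1+2\gamma+S+o(1),\tag{A.8}$$
with equality when $\mu=0$. If $S>\log n$, this follows from (A.5). Assume from now on that $S\le\log n$. We write $\tilde O$ for bounds that hold up to powers of $\log n$, and put $\ell=\lceil\log^3n\rceil$.

By (A.2), and since $b=\sqrt{24n}+O(\log n)$,
$$s_j:=\sum_{i\le j}r_i^0=\frac1b\sum_{i\le j<l}(r_i^0-r_l^0)=\{\sqrt3+\tilde O(n^{-1/2})\}\frac{j(b-j)}b .$$
By (A.7), $\langle r^0,\mu\rangle=\sum_js_j(\mu_j-\mu_{j+1})=O(\log n)$. With $\mu_*=\mu_{\lceil b/2\rceil}$, it follows that
$$\sum_i|\mu_i-\mu_*|=\sum_j\min(j,b-j)(\mu_j-\mu_{j+1})=O(\log n).$$
As $\sum(1+\rho_i^0)\mu_i=0$, we also have $b\mu_*=O(\log n)$. Hence $\sum|\mu_i|=O(\log n)$.

For $i\le\ell$, put $\alpha_i=\min(\mu_i-\mu_*,\sqrt3)$ and $\alpha_i'=\min(\mu_*-\mu_{b+1-i},\sqrt3)$. Because $r_1\ge0\ge r_b$, the truncation at $\sqrt3$ changes these numbers only by $\tilde O(n^{-1/2})$. Thus
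$$r_i=\sqrt3-\alpha_i+\tilde O(n^{-1/2}),\qquad -r_{b+1-i}=\sqrt3-\alpha_i'+\tilde O(n^{-1/2})\qquad(i\le\ell).\tag{A.9}$$
Furthermore,
$$\sum_{i\le\ell}(\alpha_i+\alpha_i')\le\sum_j\min(j,b-j,\ell)(\mu_j-\mu_{j+1})\le\frac{\langle r^0,\mu\rangle}{\sqrt3+o(1)} .$$
Since $0.98\sqrt3>1.6$, (A.7) gives, for large $n$,
$$S\ge1.6\sum_{i\le\ell}(\alpha_i+\alpha_i').\tag{A.10}$$

**Step 4: reduction to the two ends.** Work on $\mathcal E$, and let bars denote means over $B$. If $F_j>F_{j+1}$, then (F1) gives
$$\sum_{i\le j}(Y_i-\bar Y)>\sum_{i\le j}r_i .$$
With $u=\min(j,b-j)$, the left side is at most $2\sqrt u\log n$, and the right side is at least $0.8u-O(\log n)$. This is impossible for $u\ge\ell$. So $F$ takes a constant value $F_*$ on $\{\ell,\dots,b-\ell+1\}$.

The vector $d=F-F_*$ has at most $2\ell$ nonzero entries, each $O(\log n)$. Hence $\bar d=\tilde O(n^{-1/2})$ and $F_*=\bar Y-\bar d=\tilde O(n^{-1/4})$. Since $\sum r_i=0$,
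$$Q=b\bar Y^2+|d|^2+2\langle r,d\rangle-b\bar d^{\,2},\qquad b\bar d^{\,2}=o(1).$$

Hold the other coordinates fixed in the least squares problem defining $F$. Then (F4) shows that
$$(d_1,\dots,d_\ell)=\{\Pi((Y_i-r_i-F_*)_{i\le\ell})\}_+ .$$
By (A.9), this vector is within $|Y-G|+\tilde O(n^{-1/4})$ of $d(\alpha)$, and both vectors have norm $\tilde O(1)$. The same holds at the other end, with $\alpha'$, after reversing the order and the signs.

By (A.4), $E[b\bar Y^2]=1+o(1)$, and the contribution of $\mathcal E^c$ is again negligible. Therefore
$$EQ=1+\Phi_\ell(\alpha)+\Phi_\ell(\alpha')+o(1).$$
Lemma A.1 and (A.10) now give (A.8). If $\mu=0$, then $S=0$ and $\alpha=\alpha'=0$, so equality holds. ∎

### A.3 Proof of Lemma 4.3

Put $\zeta_i=-E[g_iz_i]$ and $\zeta=\sum\zeta_i$. By (2.2) and (4.1),
$$\Delta^*=E\sum h(g_i)-\zeta,\qquad \Delta=\Delta^*+\sum(q_i/m_i)\zeta_i.\tag{A.11}$$
Let $b_i$ be the size of the level set of $\phi$ containing $i$. Then $\partial\phi_i/\partial y_i=1/b_i$ almost everywhere, and (F1) gives
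$$1/b_i\le1+g_i\le\max_{j\ge i}y_j/y_i.\tag{A.12}$$
Integration by parts for the chi-square density gives
$$\zeta_i=\frac2{k_i}E[1+g_i-1/b_i]\ge0.\tag{A.13}$$
On each level set, $\sum g_i\ge0$ by the inequality between arithmetic and harmonic means. It follows that
$$\zeta\ge(2/n)\Pr(\phi\ne y).\tag{A.14}$$

**(a)** For $i<j$, the ratio $y_j/y_i$ has density
$$f(u)\propto u^{k_j/2-1}(1+\beta u)^{-(k_i+k_j)/2},\qquad \beta=\frac{\lambda_im_j}{\lambda_jm_i}.$$
For large $n$ we have $\beta\ge2/3$ and $k_j\ge6n/7$, so $u^{n/7}f(u)$ is nonincreasing on $[3,\infty)$. In particular, $f(4)\le\Pr(y_j>y_i)\le\Pr(\phi\ne y)$, and
$$E\big[(y_j/y_i)I(y_j/y_i>5)\big]\le\Pr(\phi\ne y)\int_5^\infty u(4/u)^{n/7}\,\mathrm du .$$
The integral is exponentially small. By (A.12) and (A.14), we therefore have $E\sum h(g_i)I(g_i>4)\le\zeta/2$ for large $n$.

For $-1<g\le4$, comparison of derivatives gives $h(g)\le5\{\log(1+g)-g/(1+g)\}$. The expression in braces is nonnegative for all $g>-1$. Also $\sum g_i/(1+g_i)=\sum(1-y_i/\phi_i)=0$ by (F1). Thus (4.1) and (A.11) give
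$$\Delta^*+\zeta=E\sum h(g_i)\le5(X-\Delta^*)+\zeta/2,$$
that is, $\zeta\le10X-12\Delta^*$. Since $q_i/m_i\le p/n$, part (a) follows from (A.11).

**(b)** By (A.12), $1+g_i\le c_1\max_j(1+z_j)/\min_j(1+z_j)$. By chi-square tail bounds, the right side has expectation $1+o(1)$. Hence $\zeta_i\le\{2+o(1)\}/n$. As $\sum q_i/m_i\le12+o(1)$, the inequality follows from (A.11).

If $\Sigma=I_p$ and $p=\sqrt{24n}+O(1)$, there is a single long block and $\phi=\phi^0$. By (A.3) and Step 4 of Section A.2, on $\mathcal E$ we have $g_i=o(1)$ and $b_i\ge p-2\ell$ for $\ell\le i\le p-\ell$. The integrand in (A.13) is nonnegative, so $\zeta_i\ge\{2-o(1)\}/n$ for these $i$. The sum of $q_i/m_i$ over these $i$ tends to 12, which gives equality. ∎
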